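\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\renewcommand\Pr{\mathop{\mathbf{Pr}}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Tbal}{T_{\mathrm{bal}}}
\newcommand{\rave}{\lceil\mu\rfloor}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\title{Load Balancing on Edge-Markovian Evolving Graphs\\ at All Birth and Death Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an edge-Markovian evolving graph on $n$ vertices, each step creates every absent edge with probability $p$ and deletes every present edge with probability $q$. Shiraga and Kijima showed that, if $\max\{p,1-q\}=\Omega(1/n)$, the standard random matching algorithms bring all loads within one of the rounded average in $O(r\log(\Delta n))$ steps. Here $\Delta$ is the initial discrepancy and $r=\max\{p/(1-q),(1-q)/p\}$. The factor $r$ is already linear in $n$ for $p=1/n$ and $q=1/2$.

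We determine the correct dependence on $p$ and $q$. For all $p>0$, all $q$ and every initial graph, the same algorithms reach the same balance with high probability in
\[
O\left(\Bigl(1+\frac1{np}\Bigr)\log(\Delta n)+\frac1{p+q}\log\Bigl(1+(p+q)\sqrt{\log(\Delta n)/p}\Bigr)\right)
\]
steps. When $\Delta=n^{\Theta(1)}$, this is tight for worst-case initial states at every $(p,q)$. A general form of the upper bound holds for every fair algorithm that draws its matching from the current graph alone. We show that this general bound can fail for algorithms that use the history, and we give a separate improvement of $r$ for them. The main tool is a Poincar\'e inequality that combines the changes of the graph with averaging along its edges.
\end{abstract}

\section{Introduction}
Links in a communication network come and go, and a link that is available now is usually still available a moment later. The \emph{edge-Markovian evolving graph} of Clementi et al.~\cite{CMMPS10} is a basic model of this persistence. Every pair of vertices runs its own two-state Markov chain: an absent edge is born with probability $p$, and a present edge dies with probability $q$. For $p+q=1$ the snapshots are independent Erd\H{o}s--R\'enyi graphs. For small $p+q$ the network remembers its shape for about $1/(p+q)$ steps.

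We study \emph{load balancing} on such a network. Each vertex holds indivisible tokens, and the loads are to be equalized by exchanges along edges. A \emph{random matching algorithm}~\cite{GM96} draws a matching of the current graph at each step. Every matched pair splits its tokens evenly, and a fair coin assigns a leftover token. The standard examples are the LR algorithm~\cite{GM96} and the distributed synchronous algorithm~\cite{BGPS06}, which we always take in the localized form of~\cite{SK22}. A third example is simple load-balancing~\cite{BFKK19}, which uses one edge per step.

On a static graph, the time these algorithms need is bounded in terms of the spectral gap~\cite{SS12,BEF25}. An evolving graph may be disconnected at every step, and the loads are correlated with its edges. Shiraga and Kijima~\cite{SK22} overcame this by an estimate that holds for every history. It costs the factor
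\[
r=\max\Bigl\{\frac p{1-q},\frac{1-q}p\Bigr\},
\]
which is bounded only if an absent edge and a present edge have comparable chances of being present next. They suggested that $r$ could be improved. We know of no later improvement.

\subsection{Results}
Let $\Gamma_t(v)$ be the load of $v$ at time $t$, let $\mu$ be the average load, and put $\rave=\lceil\mu-1/2\rceil$. Let $\Delta=\max_v\Gamma_0(v)-\min_v\Gamma_0(v)$. As in~\cite{SK22}, the \emph{balancing time} is
\[
\Tbal=\min\bigl\{t\ge0:\ |\Gamma_t(v)-\rave|\le1\text{ for all }v\bigr\}.
\]
Logarithms are natural, and ``w.h.p.'' means with probability at least $1-1/n$. Throughout the paper, $n$ exceeds a sufficiently large absolute constant.

\begin{theorem}\label{thm:intro}
Let $p\in(0,1]$ and $q\in[0,1]$. For any initial graph and any initial configuration, the LR algorithm and the distributed synchronous algorithm satisfy w.h.p.
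\[
\Tbal=O\left(\Bigl(1+\frac1{np}\Bigr)\log(\Delta n)+\frac1{p+q}\log\Bigl(1+(p+q)\sqrt{\frac{\log(\Delta n)}p}\Bigr)\right).
\]
Conversely, for all $p,q$ and $\Delta=n^{\Theta(1)}$, there are an initial graph and an initial configuration for which $\Tbal$ is at least of this order with probability at least $1/2$.
\end{theorem}

The second term is the cost of a bad initial graph. It can be deleted if that graph has maximum degree $O(\log n)$ or is drawn from the stationary distribution. Here are some examples with $\Delta=n^{\Theta(1)}$ and a worst-case start.

\begin{center}
\begin{tabular}{cc|cc}
$p$&$q$&bound of \cite{SK22}&Theorem~\ref{thm:intro}\\\hline
$1/n$&$1/2$&$O(n\log n)$&$\Theta(\log n)$\\
$1/n$&$1/n$&$O(n\log n)$&$\Theta(\sqrt{n\log n})$\\
$1/n^2$&$1/2$&$O(n^2\log n)$&$\Theta(n\log n)$\\
$1/2$&$1-1/n$&$O(n\log n)$&$\Theta(\log n)$
\end{tabular}
\end{center}

For simple load-balancing, the bound of~\cite{SK22} is $O(rn\log(\Delta n))$. We show that $p=\Omega(1/n)$ suffices to recover the bound known for the static complete graph~\cite{BFKK19}.

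\begin{theorem}\label{thm:simple}
Let $p\in(0,1]$ and $q\in[0,1]$. For any initial graph and any initial configuration, simple load-balancing satisfies $\Tbal=O((n+1/p)\log(\Delta n))$ w.h.p.
\end{theorem}

Both upper bounds follow from Theorem~\ref{thm:main}. It applies to every algorithm that is $F$-fair in the sense of~\cite{SK22} and \emph{memoryless}, meaning that the law of the matching depends only on the time and the current graph. All concrete algorithms in~\cite{SK22} are memoryless, but the general theorem there also allows dependence on the history. In that larger class our bound is false (Proposition~\ref{prop:counter}). For the larger class, Theorem~\ref{thm:history} replaces $r$ by a factor that is $O(r)$ under the hypotheses of~\cite{SK22}, and is $O(\log n)$ in the first row of the table.

The proof does not condition on the whole history. We condition the second moments of the averaging process on the current graph only, which gives a matrix-valued function of that graph. Its norm decreases when the graph changes, unless the function is insensitive to single edges. Its norm also decreases under a matching, unless its rows nearly agree along the present edges. Any pair of vertices becomes adjacent after adding one edge, so at least one of the two decreases must be substantial. A token-based argument then passes to indivisible loads.

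\subsection{Related works}
Rabani et al.~\cite{RSW98} compared discrete and continuous load balancing by summing the rounding errors. Friedrich and Sauerwald~\cite{FS09} and Sauerwald and Sun~\cite{SS12} developed this method for random rounding, and the latter obtained constant discrepancy on regular graphs. Berenbrink et al.~\cite{BEF25} reached discrepancy $3$ for matching sequences with suitable global and local mixing properties. Their theorem takes these properties as hypotheses, and $\Tbal$ requires discrepancy at most $2$. From~\cite{SS12,BEF25} we borrow the view of tokens as random walks and the telescoping quadratic bound on rounding errors. Tracking tokens above a threshold, and treating low loads by symmetry, follows~\cite{BFKK19,SK22}. Adversarially changing networks are studied in~\cite{GMPS21}.

On edge-Markovian graphs there are analyses of flooding~\cite{CMMPS10}, rumor spreading~\cite{CCDFPS16} and random walks~\cite{CSZ20}. The continuous-time analogue of the model is dynamical percolation. Olesker-Taylor and Sousi~\cite{OS18} studied a walk on it for the complete graph. Hermon and Sousi~\cite{HS19} compared the spectral gap of the joint chain of graph and walker with that of a static walk. Their result is the closest in spirit to our Section~\ref{sec:lemma}. Their walker crosses an open edge at a rate that does not depend on the other edges. Our rates depend on the current degrees, and our environment need not be stationary.

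Our Poincar\'e inequality uses the path comparison method~\cite{DS93}. Bounding second moments of an averaging process by a one-particle quadratic form is standard on static graphs~\cite{BGPS06,AL12,QS21}.

\section{Preliminaries}
\subsection{Edge-Markovian graphs and notation}
Let $G_t=(V,E_t)$, $t\ge0$, with $|V|=n$. For $e\in\binom V2$ let $X_t(e)$ be the indicator of $e\in E_t$. Given the past, the pairs are updated independently, and $X_{t+1}(e)=1$ with probability $p$ if $X_t(e)=0$ and with probability $1-q$ otherwise. Put
\[
s=p+q,\qquad\lambda=1-s,\qquad a_t=\frac ps(1-\lambda^t).
\]
For a fixed $G_0$, induction gives
\begin{equation}\label{eq:marginal}
\Pr[e\in E_t]=a_t+\lambda^tX_0(e).
\end{equation}
We speak of a \emph{stationary start} if $G_0$ contains each pair independently with probability $p/s$. The initial loads are always deterministic.

For $e=\{u,v\}$ write $d_G(e)=\max\{\deg_G(u),\deg_G(v)\}$. For a function $h$ on graphs write $\nabla_eh(G)=h(G+e)-h(G-e)$. We use $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $|\cdot|_1$ for the $\ell_1$ norm. When the random graph $G$ is understood, $\|h\|^2=\E|h(G)|^2$. Finally, $x_+=\max\{x,0\}$.

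\subsection{Random matching algorithms}
\subsubsection{Algorithm description}
At step $t$ the algorithm draws a matching $M_t\subseteq E_t$. For each $\{u,v\}\in M_t$, an independent fair coin selects the endpoint that receives $\lceil(\Gamma_t(u)+\Gamma_t(v))/2\rceil$ tokens, and the other endpoint receives the rest. Unmatched vertices keep their loads. This defines $\Gamma_{t+1}$, after which the graph is updated. The \emph{history} $\cE_t$ consists of $\Gamma_0,\dots,\Gamma_t$ and of all graphs and matchings with index less than $t$.

The sum $\sum_v\psi(\Gamma_t(v))$ is nonincreasing in $t$ for every convex function $\psi$ on the integers. We assume $\Delta\ge2$, since otherwise $\Tbal=0$.

Let $A_t$ be the matrix that replaces the two coordinates on each edge of $M_t$ by their mean. It is a doubly stochastic orthogonal projection, and
\begin{equation}\label{eq:drop}
|x|^2-|A_tx|^2=\frac12\sum_{\{u,v\}\in M_t}(x(u)-x(v))^2 .
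\end{equation}
For an interval of steps $I=[i,j)$, put $P_I=A_{j-1}\cdots A_i$ and $Q_I=P_I-J$, where all entries of $J$ are $1/n$.

\subsubsection{Fairness and main theorem}
Following~\cite{SK22}, an algorithm is \emph{$F$-fair}, for $0<F\le1$, if
\[
\Pr[e\in M_t\mid G_t,\cE_t]\ge\frac F{d_{G_t}(e)}\qquad\text{for all $t$ and all }e\in E_t.
\]
It is \emph{memoryless} if $M_t$ is drawn with fresh randomness from a law determined by $t$ and $G_t$. The sequence $(G_t,M_t)_{t\ge0}$ is then independent of the rounding coins.

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, $p\in(0,1]$, $q\in[0,1]$ and $\varepsilon\in(0,1)$. Let $G_0$ have maximum degree at most $D$, where $1\le D\le n-1$. Put
\[
L=\log\frac{\Delta n}\varepsilon,\qquad
R=\frac1F+\frac1{np}+\frac q{Fnp},\qquad
B=\frac1{p+q}\log\left(1+(p+q)\sqrt{\frac{DL}{Fnp}}\right).
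\]
Then every memoryless $F$-fair algorithm satisfies
\[
\Pr[\Tbal\le C(RL+B)]\ge1-\varepsilon .
\]
For a stationary start the same holds with $B=0$.
\end{theorem}

\begin{observation}\label{obs:B}
We have
\begin{equation}\label{eq:B}
B\le\sqrt{\frac{DL}{Fnp}}\qquad\text{and}\qquad B\le\frac{\log D}{2s}+RL.
\end{equation}
In particular, $B=O(RL)$ if $D=O(L)$. If $q<1$ and $\max\{p,1-q\}\ge\theta/n$ for a constant $\theta>0$, then $RL+B=O(rL/F)$, which is the bound of \cite[Theorem~2.1]{SK22}.
\end{observation}
\begin{proof}
The first inequality is $\log(1+x)\le x$. Since $(Fnp)^{-1/2}\le R$, it gives the claim for $D=O(L)$. For the same reason the argument of the logarithm in $B$ is at most $\sqrt D(1+sRL)$, which gives the second inequality. Under the last hypothesis $1/(np)\le r/\theta$, so $R=O(r/F)$. Moreover $1/s\le2r$: this is clear for $q\ge1/2$, and otherwise $r\ge(1-q)/p\ge1/(2s)$.
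\end{proof}

\section{A Lemma for Theorem~\ref{thm:main}}\label{sec:lemma}
This section proves the following estimate for divisible loads. It is the only place in the proof of Theorem~\ref{thm:main} where the graph process is used. Put
\[
t_0=\lfloor2B\rfloor+1,\qquad\rho=\frac1{4R+B/L}.
\]

\begin{lemma}\label{lem:key}
In the setting of Theorem~\ref{thm:main}, let $I_1,\dots,I_k\subseteq[t_0,\infty)$ be disjoint intervals of the same even length $w$. Then
\[
\E\Bigl[\prod_{j=1}^k|Q_{I_j}|^2\Bigr]\le\bigl(n\exp(-\rho w/300)\bigr)^k .
\]
\end{lemma}

\subsection{Two inequalities for functions of a random graph}
The first inequality measures the loss of norm caused by one update of the graph. It is a routine application of the biased Fourier expansion~\cite[Chapter~8]{OD14}.

\begin{lemma}\label{lem:noise}
Let $G,G'$ be random graphs with edge indicators $X_e,X'_e$, and suppose that the pairs $(X_e,X'_e)$ are mutually independent. Let $g$ take values in a Euclidean space, and let $f(G')=\E[g(G)\mid G']$. With $c_e=\E[\Var(X'_e\mid X_e)]$,
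\[
\E|g(G)|^2-\E|f(G')|^2\ge\sum_ec_e\E|\nabla_ef(G')|^2 .
\]
\end{lemma}
\begin{proof}
Let $\chi_e,\chi'_e$ be $X_e,X'_e$ normalized to mean $0$ and variance $1$, a constant variable being replaced by $0$. Put $\kappa_e=\E[\chi_e\chi'_e]$. Every function of a binary variable is affine, so $\E[\chi_e\mid X'_e]=\kappa_e\chi'_e$ and $c_e=(1-\kappa_e^2)\Var X'_e$.

Let a subscript $S$ denote a product over $e\in S$. Expand $g(G)=\sum_S\hat g(S)\chi_S$ over sets $S$ of pairs with nonconstant $X_e$. By independence, $f(G')=\sum_S\hat g(S)\kappa_S\chi'_S$. Hence
\[
\Var(X'_e)\E|\nabla_ef(G')|^2=\sum_{S\ni e}\kappa_S^2|\hat g(S)|^2 .
\]
It remains to check that $\kappa_S^2\sum_{e\in S}(1-\kappa_e^2)\le1-\kappa_S^2$. This follows by ordering $S$ and writing the right side as $\sum_{e\in S}(1-\kappa_e^2)\prod_{e'\in S,\,e'<e}\kappa_{e'}^2$.
\end{proof}

Now let $G=(V,E)$ contain each pair $e$ independently with probability $\pi_e$, and fix weights $c_e\ge0$. For a vector- or matrix-valued function $h$, and a matrix-valued function $f$ with rows $(f_v)_{v\in V}$, define
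\[
\cC(h)=\sum_ec_e\|\nabla_eh\|^2,\qquad
\cM(f)=\E\Bigl[\sum_{e=\{u,v\}\in E}\frac{|f_u(G)-f_v(G)|^2}{d_G(e)}\Bigr].
\]
We shall use that vectors $(x_v)_{v\in V}$ with sum zero satisfy
\begin{equation}\label{eq:pairs}
\sum_{\{u,v\}}|x_u-x_v|^2=n\sum_v|x_v|^2 .
\end{equation}

\begin{lemma}[Poincar\'e inequality]\label{lem:poincare}
Let $a>0$ and $m\ge\max\{1,na\}$. Suppose that all expected degrees of $G$ are at most $m$, and that every pair $e$ satisfies
\begin{equation}\label{eq:hyp}
\pi_e\ge a,\qquad p(1-\pi_e)\le4c_e,\qquad p\,\pi_e(1-\pi_e)\le8a\,c_e .
\end{equation}
If $\sum_vf_v=0$ identically, then
\[
\|f\|^2\le36\Bigl(\frac{\cC(f)}{np}+\frac m{na}\cM(f)\Bigr).
\]
\end{lemma}
\begin{proof}
Let $X_e$ be the indicator of $e\in E$. For any $h$ we have $h(G+e)-h(G)=(1-X_e)\nabla_eh(G)$, and the two factors are independent. Therefore
\begin{align}
\E|h(G+e)-h(G)|^2&=(1-\pi_e)\|\nabla_eh\|^2,\label{eq:add}\\
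\E[X_e|h|^2]=\pi_e\E|h(G+e)|^2&\le2\pi_e\|h\|^2+2\pi_e(1-\pi_e)\|\nabla_eh\|^2 .\label{eq:size}
\end{align}
Fix $e=\{u,v\}$ and take $h=f_u-f_v$. Let $Z$ count the edges other than $e$ that meet $u$ or $v$, so that $\E Z\le2m$.

We first bound the part of $h$ that lies on graphs with large $Z$. Sum \eqref{eq:size} over the pairs that can contribute to $Z$, and use \eqref{eq:hyp}. This gives $\E[Z|h|^2]\le4m\|h\|^2+(16a/p)\cC(h)$. Since $\one_{Z>8m}\le Z/(8m)$ and $m\ge na$, we get $\E[\one_{Z>8m}|h|^2]\le\frac12\|h\|^2+2\cC(h)/(np)$. Hence
\begin{equation}\label{eq:hardy}
\|h\|^2\le2\E[\one_{Z\le8m}|h|^2]+\frac{4\cC(h)}{np}.
\end{equation}

Next we insert the edge $e$. Neither $Z$ nor $h(G+e)$ depends on $X_e$, and $Z\le8m$ implies $d_{G+e}(e)\le9m$. By \eqref{eq:add} and \eqref{eq:hyp},
\begin{align*}
\E[\one_{Z\le8m}|h|^2]
&\le\frac2{\pi_e}\E[X_e\one_{Z\le8m}|h|^2]+2(1-\pi_e)\|\nabla_eh\|^2\\
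&\le\frac{18m}a\E\Bigl[\frac{X_e|h|^2}{d_{G+e}(e)}\Bigr]+\frac8pc_e\|\nabla_eh\|^2 .
\end{align*}
Substitute this into \eqref{eq:hardy} and sum over $\{u,v\}$. By \eqref{eq:pairs}, the terms $\|h\|^2$ sum to $n\|f\|^2$ and the terms $\cC(h)$ sum to $n\cC(f)$. Also $\|\nabla_eh\|^2\le2\|\nabla_ef\|^2$. Thus
\[
n\|f\|^2\le\frac{36m}a\cM(f)+\frac{32}p\cC(f)+\frac4p\cC(f).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}
Fix $I=[i,i+w)$ with $i\ge t_0$, and let $Y\ge0$ be a function of $M_0,\dots,M_{i-1}$. For $t\ge i$ put $S_t=Q_{[i,t)}Q_{[i,t)}^{\top}$. Then $S_i=\mathrm{Id}-J$ and $S_{t+1}=A_tS_tA_t$, and the rows of $S_t$ sum to zero. Define
\[
f_t(G)=\E[YS_t\mid G_t=G],\qquad g_t(G)=\E[YS_{t+1}\mid G_t=G],
\]
with value zero on graphs of probability zero. Norms and forms of $f_t$ and $g_t$ are taken under the law of $G_t$.

\paragraph{The effect of one step.}
Since the algorithm is memoryless, $M_t$ is independent of $YS_t$ given $G_t$. So $g_t(G)=Wf_t(G)$, where $W$ is the conditional mean of the map $S\mapsto A_tSA_t$ given $G_t=G$. Jensen's inequality, the bound $|A_tSA_t|\le|A_tS|$, identity \eqref{eq:drop} applied to each column, and fairness give
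\begin{equation}\label{eq:match}
\|f_t\|^2-\|g_t\|^2\ge\frac F2\cM(f_t).
\end{equation}
The map $W$ is an average of orthogonal projections, so it is symmetric with spectrum in $[0,1]$. As $(1-x)^2\le1-x^2$ on this interval,
\begin{equation}\label{eq:close}
\|f_t-g_t\|^2\le\|f_t\|^2-\|g_t\|^2 .
\end{equation}
Given $G_t$, the graph $G_{t+1}$ is independent of $YS_{t+1}$. Hence
\begin{equation}\label{eq:env}
f_{t+1}(G_{t+1})=\E[g_t(G_t)\mid G_{t+1}].
\end{equation}
In particular $\|f_t\|\ge\|g_t\|\ge\|f_{t+1}\|$. Put $\Lambda=\|f_t\|^2-\|f_{t+2}\|^2$. We claim that
\begin{equation}\label{eq:claim}
\|f_{t+2}\|^2\le72\Lambda/\rho .
\end{equation}

Write $\tilde\pi_e=\Pr[e\in E_t]$ and $\pi_e=\Pr[e\in E_{t+1}]$. For the pair $(G_t,G_{t+1})$, the weights of Lemma~\ref{lem:noise} are
\[
c_e=(1-\tilde\pi_e)p(1-p)+\tilde\pi_eq(1-q).
\]
By that lemma, \eqref{eq:env} and \eqref{eq:match}, we have $\Lambda\ge\cC(f_{t+1})+\frac F2\cM(f_{t+1})$. Also $1/(np)\le1/\rho$. So \eqref{eq:claim} follows whenever Lemma~\ref{lem:poincare} applies to $G_{t+1}$ with
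\begin{equation}\label{eq:need}
\frac m{Fna}\le4R+\frac BL .
\end{equation}
We verify this in the first two cases below and argue directly in the third.

\paragraph{Case 1: $s\le1$.}
We have $\pi_e=(1-\tilde\pi_e)p+\tilde\pi_e(1-q)$. Since $p\le1-q$ and $q\le1-p$, termwise comparison gives
\begin{equation}\label{eq:c}
c_e\ge p(1-\pi_e)\qquad\text{and}\qquad c_e\ge q\pi_e .
\end{equation}
For a fixed $G_0$ put $\tau=t+1$, $a=a_\tau$ and $m=1+na+D\lambda^\tau$. By \eqref{eq:marginal}, $\pi_e\ge a$ and all expected degrees are at most $m$. If $e\notin E_0$ then $\pi_e=a$, and if $e\in E_0$ then $1-\pi_e=qa/p$. In both cases \eqref{eq:c} gives $p\pi_e(1-\pi_e)\le ac_e$. So \eqref{eq:hyp} holds. Since $\lambda\le\exp(-s)$,
\[
\frac m{Fna}=\frac1F+\frac s{Fnp}\Bigl(1+\frac{(D+1)\lambda^\tau}{1-\lambda^\tau}\Bigr)
\le2R+\frac{2Ds}{Fnp\,(\exp(s\tau)-1)} .
\]
Put $y=s\sqrt{DL/(Fnp)}$. From $\tau\ge2B$ we get $\exp(s\tau)-1\ge y(2+y)$. The last term is therefore at most
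\[
\frac1{sL}\cdot\frac{2y}{2+y}\le\frac{\log(1+y)}{sL}=\frac BL,
\]
which proves \eqref{eq:need}. For a stationary start take $a=\pi_e=p/s$ and $m=1+na$. Then \eqref{eq:hyp} follows from \eqref{eq:c}, and $m/(Fna)\le2R$.

\paragraph{Case 2: $s>1$ and $p\le1/2$.}
Here $1-q<p$ and $t\ge1$, so $\tilde\pi_e,\pi_e\le p\le1/2$. It follows that $\pi_e\ge p/2$ and $c_e\ge p/4$. Lemma~\ref{lem:poincare} applies with $a=p/2$ and $m=1+np$. Since $q>1/2$, we have $m/(Fna)=2/F+2/(Fnp)\le4R$.

\paragraph{Case 3: $s>1$ and $p>1/2$.}
By \eqref{eq:env}, $\E|g_t(G_t)-f_{t+1}(G_{t+1})|^2=\|g_t\|^2-\|f_{t+1}\|^2$. Together with \eqref{eq:close}, this gives $\E|f_t(G_t)-f_{t+1}(G_{t+1})|^2\le2\Lambda$. For $e=\{u,v\}$ let $h_t$ be the difference of rows $u$ and $v$ of $f_t(G_t)$. Since $\E[X_t(e)+X_{t+1}(e)\mid G_t]\ge1/2$,
\[
\tfrac12\E|h_t|^2\le\E[X_t(e)|h_t|^2]+2\E[X_{t+1}(e)|h_{t+1}|^2]+2\E|h_t-h_{t+1}|^2 .
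\]
Sum over $e$, using \eqref{eq:pairs}, \eqref{eq:match} and $d_G(e)\le n$. We obtain
\[
\tfrac12\|f_t\|^2\le\cM(f_t)+2\cM(f_{t+1})+4\Lambda\le8\Lambda/F .
\]
As $\rho\le F$, this proves \eqref{eq:claim}.

\paragraph{Iteration.}
By \eqref{eq:claim} and $\rho\le1$,
\[
\|f_{i+w}\|\le(1+\rho/72)^{-w/4}\|f_i\|\le\exp(-\rho w/300)\|f_i\|.
\]
We have $|S_i|\le\sqrt n$ and $|Q_I|^2=\operatorname{tr}S_{i+w}$, and $|\operatorname{tr}S|\le\sqrt n|S|$ for every matrix $S$. Hence
\[
\bigl\|\E[Y|Q_I|^2\mid G_{i+w}]\bigr\|\le n\exp(-\rho w/300)\,\bigl\|\E[Y\mid G_i]\bigr\| .
\]
Apply this to the intervals in chronological order, with $Y$ the product of the earlier factors, starting from $Y=1$. Between two intervals, $\|\E[Y\mid G_t]\|$ does not increase, by the argument for \eqref{eq:env}. Finally $\E Y\le\|\E[Y\mid G_t]\|$. This proves the lemma.\qed

\section{Proof of Theorem~\ref{thm:main}}
\subsection{Preliminaries on rounding errors}
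Until Section~\ref{sec:final} we condition on all graphs and matchings. The rounding coins remain independent and fair. Put $z_t=\Gamma_t-\mu\one$. Then
\[
z_{t+1}=A_tz_t+\xi_t ,
\]
where $\xi_t$ vanishes at unmatched vertices and $\xi_t(u)=-\xi_t(v)\in\{0,\pm\frac12\}$ for $\{u,v\}\in M_t$. Given the past, the errors on different edges are independent and symmetric. Note that $P_Iz_t=Q_Iz_t$ for every interval $I$.

We measure progress by
\[
\Psi_t=\sum_v\bigl(|\Gamma_t(v)-\rave|-1\bigr)_+ .
\]
This is a nonincreasing integer, and it vanishes exactly when $t\ge\Tbal$. It satisfies
\begin{equation}\label{eq:Psi}
|z_t|_1-3n/2\le\Psi_t\le|z_t|_1\le n\Delta .
\end{equation}

\subsection{Proof strategy}
Call an interval $I$ \emph{smoothing} if $|Q_I|\le n^{-3}$. A \emph{block} consists of $251$ consecutive intervals, and it is \emph{good} if all of them are smoothing. We show that a good block starting at time $i$ reduces the expectation of $\Psi$ by a factor of at least $n$. In Phase~I, where $|z_i|>n^3/4$, the rounding errors are negligible. In Phase~II we follow a token that stays too high. Every vertex it leaves behind has load at least $\mu+1/2$, and we show that this requires a large deviation of the rounding errors. In the final step, Lemma~\ref{lem:key} supplies enough good blocks.

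\subsection{Phase I}
\begin{lemma}\label{lem:I}
Condition on $\Gamma_i$. If $[i,j)$ is smoothing and $|z_i|>n^3/4$, then $\E\Psi_j\le\Psi_i/n$.
\end{lemma}
\begin{proof}
Fix $v$, let $\varphi_j$ be its indicator vector, and put $\varphi_t=A_t\varphi_{t+1}$. Then
\[
z_j(v)-(Q_{[i,j)}z_i)(v)=\sum_{t=i}^{j-1}\langle\varphi_{t+1},\xi_t\rangle .
\]
The summands are martingale differences. By \eqref{eq:drop}, the second moment of the sum is at most $\frac12\sum_t(|\varphi_{t+1}|^2-|\varphi_t|^2)\le\frac12$. By \eqref{eq:Psi} we have $|z_i|\le|z_i|_1\le2\Psi_i$, and so
\[
\E\Psi_j\le\E|z_j|_1\le n^{-5/2}|z_i|+n\le5n^{-2}|z_i|\le10n^{-2}\Psi_i\le\Psi_i/n.\qedhere
\]
\end{proof}

\subsection{Phase II}
\begin{lemma}\label{lem:II}
Condition on $\Gamma_i$. If $[i,l)$ is a good block and $|z_i|\le n^3/4$, then $\E\Psi_l\le1/n$.
\end{lemma}
\begin{proof}
We prove that every integer $H\ge\mu+1/2$ satisfies
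\begin{equation}\label{eq:upper}
\E\sum_v(\Gamma_l(v)-H)_+\le\frac1{4n}.
\end{equation}
The proof does not use that loads are nonnegative, and $-\Gamma_t$ obeys the same update rule as $\Gamma_t$. The lemma follows by applying \eqref{eq:upper} to $\Gamma$ with $H=\rave+1$ and to $-\Gamma$ with $H=-\rave+1$.

\paragraph{Labels.}
Let $[i,j)$ be the first interval of the block. Since $|z_j|\le|z_i|$, no load at time $j$ exceeds $H$ by more than $n^3/4$. At time $j$ place $\lfloor n^3/4\rfloor$ numbered labels on each vertex $v$. The first $(\Gamma_j(v)-H)_+$ of them are \emph{alive}, and the others are \emph{dead}.

After a matched edge has been balanced, each endpoint $v$ offers $(\Gamma_{t+1}(v)-H)_+$ places. By convexity, there are at most as many places as live labels on the edge. Fill the places by a uniformly random injection into these labels, and let the unchosen labels die. Every dead label on the edge moves to a uniformly random endpoint. Different edges use independent randomness.

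The sum in \eqref{eq:upper} is the number of labels alive at time $l$. The rule is symmetric in the two endpoints. So, given the past, a label on a matched edge moves to each endpoint with probability $1/2$, independently of the rounding on the other edges.

Fix a label. A possible trajectory $\gamma=(\gamma_j,\dots,\gamma_l)$ has probability $\omega(\gamma)=2^{-k}$, where $k$ counts the steps $t\in[j,l)$ at which $\gamma_t$ is matched. There are at most $n^4/4$ labels, so it suffices to prove for each fixed $\gamma$ that
\begin{equation}\label{eq:path}
\Pr[\text{the label follows $\gamma$ and is alive at time }l]\le n^{-5}\omega(\gamma).
\end{equation}

\paragraph{A test vector.}
If $t\in[j,l)$ and $\gamma_t$ is matched, write its matching edge as $e_t=\{\gamma_{t+1},u_t\}$. At all other steps $e_t$ is undefined. Let $\varphi_l$ be the indicator vector of $\gamma_l$. For $t=l-1,\dots,i$, obtain $\varphi_t$ from $A_t\varphi_{t+1}$ by resetting both coordinates on $e_t$ to $1$, if $e_t$ is defined. (This is the probability that a walk along the matchings meets $\gamma$.) These vectors are deterministic, their entries lie in $[0,1]$, and $\varphi_t(\gamma_t)=1$ for $t\ge j$.

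Put $\alpha_t=1-\varphi_{t+1}(u_t)$ if $e_t$ is defined, and $\alpha_t=0$ otherwise. Then $|\varphi_t|_1=|\varphi_{t+1}|_1+\alpha_t$. We claim that
\begin{equation}\label{eq:N}
N:=|\varphi_j|_1=1+\sum_t\alpha_t\ge160\log n .
\end{equation}
As $n$ is large, we may assume $N\le\sqrt n/2$. Coordinatewise,
\[
A_t\varphi_{t+1}\ge(1-\alpha_t/2)\varphi_t\ge2^{-\alpha_t}\varphi_t.
\]
Let $I=[b,b')$ be one of the last $250$ intervals of the block. All entries of $P_I$ are at most $2/n$. Iterating the last display and evaluating at $\gamma_b$ gives
\[
2^{-\sum_{t\in I}\alpha_t}\le(P_I^\top\varphi_{b'})(\gamma_b)\le\frac{2N}n\le n^{-1/2}.
\]
Summing over these intervals yields $N\ge125\log_2n$, which proves \eqref{eq:N}.

\paragraph{Survival forces a large error.}
Define
\[
\eta=\sum_{t=i}^{l-1}\ \sum_{\{u,v\}\in M_t\setminus\{e_t\}}\xi_t(u)\bigl(\varphi_{t+1}(u)-\varphi_{t+1}(v)\bigr).
\]
Consider the increment $\langle\varphi_{t+1},z_{t+1}\rangle-\langle\varphi_t,z_t\rangle$. Each edge other than $e_t$ contributes its term in $\eta$. The edge $e_t$ contributes $-\alpha_tz_{t+1}(u_t)$, because its total load is conserved. Therefore
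\begin{equation}\label{eq:identity}
z_l(\gamma_l)+\sum_t\alpha_tz_{t+1}(u_t)=\langle\varphi_i,z_i\rangle+\eta .
\end{equation}
Suppose that the label follows $\gamma$ and survives. Then $\Gamma_t(\gamma_t)\ge H+1$ for all $t\in[j,l]$. The two loads on $e_t$ differ by at most one after balancing, so $z_{t+1}(u_t)\ge H-\mu\ge1/2$. The left side of \eqref{eq:identity} is thus at least $N/2$. On the other hand,
\[
\langle\varphi_i,z_i\rangle=\langle\varphi_j,Q_{[i,j)}z_i\rangle\le Nn^{-3}|z_i|\le N/4 .
\]
Hence $\eta\ge N/4$.

\paragraph{Such an error is unlikely.}
Let $U$ be the sum of the squares $(\varphi_{t+1}(u)-\varphi_{t+1}(v))^2$ over all terms of $\eta$. The edge $e_t$ contributes $(1-\alpha_t)^2-1\ge-2\alpha_t$ to $|\varphi_{t+1}|^2-|\varphi_t|^2$. Using \eqref{eq:drop} on the other edges and summing over $t$, we find $U/2-2\sum_t\alpha_t\le|\varphi_l|^2=1$. So $U\le4N$.

A symmetric variable $\xi$ with $|\xi|\le1/2$ satisfies $\E\exp(x\xi)\le\exp(x^2/8)$. If the label is at $\gamma_t$, its next move is conditionally independent of the errors on $M_t\setminus\{e_t\}$. Conditioning one step at a time therefore gives
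\[
\E\bigl[\one_{\text{the label follows }\gamma}\exp(\eta/4)\bigr]\le\omega(\gamma)\exp(U/128)\le\omega(\gamma)\exp(N/32).
\]
By Markov's inequality, the probability in \eqref{eq:path} is at most $\omega(\gamma)\exp(-N/32)$. Now \eqref{eq:N} proves \eqref{eq:path}.
\end{proof}

\subsection{Final step of the proof}\label{sec:final}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w$ be the least even integer that is at least $2700\rho^{-1}\log n$, and let $k=\lceil2L/\log n\rceil$. Starting at $t_0$, take $k$ consecutive blocks made of intervals of length $w$. They end at time
\[
T=t_0+251kw=O(B+L/\rho)=O(RL+B).
\]
By Lemma~\ref{lem:key} and Markov's inequality, any $j$ specified intervals all fail to be smoothing with probability at most $(n^6\cdot n^{-8})^j$. Hence any $j$ specified blocks all fail to be good with probability at most $(251n^{-2})^j\le n^{-j}$.

Given the matchings, a good block multiplies the expectation of $\Psi$ by at most $1/n$. This follows from Lemmas~\ref{lem:I} and~\ref{lem:II}, since $\Psi$ is a nonincreasing nonnegative integer. No block increases $\Psi$. Expanding the product below, we obtain
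\[
\Pr[\Tbal>T]\le\E\Psi_T\le n\Delta\,\E\prod_{b=1}^k\Bigl(\frac1n+\one_{\text{block $b$ is not good}}\Bigr)
\le n\Delta\Bigl(\frac2n\Bigr)^k\le n\Delta\exp(-L)=\varepsilon.\qedhere
\]
\end{proof}

\section{A Matching Lower Bound}
Fairness bounds the matching probabilities only from below. A lower bound on $\Tbal$ in terms of $F$ needs the reverse condition
\begin{equation}\label{eq:cap}
\Pr[e\in M_t\mid G_t,\cE_t]\le\frac{\beta F}{d_{G_t}(e)}\qquad\text{for all $t$ and all }e\in E_t .
\end{equation}
Let $B_*$ denote $B$ with $\log n$ in place of $L$. If $\Delta/\varepsilon\le n^{O(1)}$, then $RL+B=O(R\log n+B_*)$.

\begin{theorem}\label{thm:lower}
For all $\nu\in(0,1]$ and $\beta\ge1$ there are $c>0$ and $n_1$ with the following property. Let $n\ge n_1$, $p,F\in(0,1]$ and $q\in[0,1]$, and let $1\le D\le n-1$ and $\Delta\ge n^\nu$ be integers. There are a graph $G_0$ of maximum degree at most $D$ and a configuration of discrepancy $\Delta$ from which every algorithm satisfying \eqref{eq:cap} has
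\[
\Pr[\Tbal>c(R\log n+B_*)]\ge1/2 .
\]
\end{theorem}
\begin{proof}
It suffices to treat the terms separately. Suppose that one vertex $v$ starts with $\Delta$ tokens and all others are empty. Each time $v$ is matched, $1+\Gamma_t(v)$ decreases by a factor of at most $2$. So before time $\Tbal$, the vertex $v$ is matched at least
\[
\log_2\frac{1+\Delta}{\Delta/n+5/2}\ge\log_2\frac{n^\nu}4\ge\nu\log n
\]
times. Let $K_T$ count the steps $t<\lfloor T\rfloor$ at which $v$ is matched. By Markov's inequality,
\begin{equation}\label{eq:few}
\E K_T\le\tfrac\nu2\log n\quad\Longrightarrow\quad\Pr[\Tbal>T]\ge\tfrac12 .
\end{equation}

\emph{The terms $1/F$ and $q/(Fnp)$.} Let $G_0$ be empty. By \eqref{eq:marginal}, $v$ has a neighbor in $G_t$ with probability at most $\min\{1,2np/s\}$. By \eqref{eq:cap}, $\E K_T\le\beta FT\min\{1,2np/s\}$. So \eqref{eq:few} applies with $T=\Omega\bigl((1/F+q/(Fnp))\log n\bigr)$.

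\emph{The term $1/(np)$.} Let $G_0$ be empty. This time give $\Delta$ tokens to each of $\lfloor n/2\rfloor$ vertices and none to the others. Every vertex must then be matched before time $\Tbal$. For $T=\log n/(2np)$, the union of the graphs up to time $T$ contains each pair independently with probability at most $\log n/(2n)$. By Lemma~\ref{lem:tools}(iii), it has an isolated vertex with probability $1-o(1)$.

\emph{The term $B_*$.} If $s\ge1/2$ or $D=1$, then $B_*\le2R\log n$, as in \eqref{eq:B}. So assume $s<1/2$ and $D\ge2$. Put all $\Delta$ tokens on $v$, and let $v$ be isolated in $G_0$. On the other vertices take a circulant graph of degree $2\lfloor\min\{D,n-2\}/2\rfloor\ge D/2$.

A pair $\{u,v\}$ is present at time $t$ with probability $a_t$. Independently, each initial edge at $u$ is present with probability at least $\lambda^t$. By \eqref{eq:cap}, Lemma~\ref{lem:tools}(ii) and $\lambda^{-1}\le\exp(2s)$,
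\[
\Pr[v\text{ is matched at step }t]\le\frac{2\beta Fna_t}{D\lambda^t}\le\frac{2\beta Fnp}{Ds}(\exp(2st)-1).
\]
Put $y=s\sqrt{D\log n/(Fnp)}$. Since $2sT\le\exp(2sT)-1$, summation gives
\[
\E K_T\le\beta y^{-2}(\exp(2sT)-1)^2\log n.
\]
Take $T=\delta B_*/2$ with $\delta=\sqrt{\nu/(2\beta)}$. Then $\exp(2sT)-1=(1+y)^\delta-1\le\delta y$, and \eqref{eq:few} applies.
\end{proof}

\section{Algorithms That Use the History}
\subsection{Theorem~\ref{thm:main} does not extend to them}
\begin{proposition}\label{prop:counter}
Let $p=n^{-10}$, $q=0$ and $F=n^{-9}$, and let $G_0$ be a cycle. There are an $F$-fair algorithm and a configuration with $\Delta=2$ for which $\Tbal>n^{10}/10$ w.h.p. For these parameters and $\varepsilon=1/n$, we have $RL+B=O(n^9\log n)$.
\end{proposition}
\begin{proof}
The last statement follows from \eqref{eq:B} with $D=2$. Give load $2$ to one \emph{heavy} vertex, load $1$ to $\lfloor n/3\rfloor$ vertices, and load $0$ to the rest. Then $\rave=0$, so the loads are not balanced while a heavy vertex exists. Call a state \emph{safe} if all neighbors of the heavy vertex have load $1$. In a safe state, every matching preserves the multiset of loads.

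Each step is \emph{forced} independently with probability $4F$. A forced step runs the distributed synchronous algorithm, which is $1/4$-fair~\cite[Lemma~5.2]{SK22}. This makes our algorithm $F$-fair. In an unforced step the algorithm does nothing if the state is safe. Otherwise it works on a repair, if one is possible, as follows. The initial cycle minus the heavy vertex is a path. If all degrees are at most $n/5$, a safe state can be reached by at most $n^2$ swaps of a $0$ and a $1$ that are adjacent on this path. The algorithm matches the edge of the next swap, which succeeds with probability $1/2$.

Let $T=n^{10}/10$. By Chernoff's bound, all degrees stay below $n/5$ until time $T$, except with probability $\exp(-\Omega(n))$. Call a step $t$ a \emph{disturbance} if $t=0$, if it is forced, or if $E_t\ne E_{t-1}$. Given the past, a step $t\ge1$ is a disturbance with probability at most $4F+n^2p\le2n^{-8}$. So the expected number of disturbances up to time $T$ is at most $n^2$. By union bounds, the following all hold up to time $T$ with probability $1-O(n^{-4})$:
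\begin{itemize}
\item any two disturbances are more than $5n^2$ steps apart;
\item neither step $0$ nor any step with $E_t\ne E_{t-1}$ is forced;
\item no repair needs more than $5n^2$ attempts.
\end{itemize}
Then every forced step takes place in a safe state, and a heavy vertex still exists at time $T$.
\end{proof}

\subsection{A bound for all fair algorithms}
\begin{theorem}\label{thm:history}
Let $n\ge n_0$, $p\in(0,1]$, $q\in[0,1)$ and $\varepsilon\in(0,1)$, and put
\[
r'=\frac{1+np/(p+q)+(1-q)\log n}{n\min\{p,1-q\}} .
\]
For any initial graph and configuration, every $F$-fair algorithm satisfies $\Tbal=O(r'L/F)$ with probability at least $1-\varepsilon$. If $\max\{p,1-q\}=\Omega(1/n)$, then $r'=O(r)$.
\end{theorem}
\begin{proof}
We refine the one-step estimate of \cite[Lemma~3.1]{SK22} by taking the degrees of the previous graph into account.

Put $y_v=\Gamma_t(v)-\rave$ and $\Phi_t=\sum_v(y_v^2-|y_v|)$. The summand is convex on the integers. So $\Phi_t$ is a nonincreasing integer with $\Phi_0\le n\Delta^2$, and it vanishes exactly when $t\ge\Tbal$. Let $\delta_{uv}\ge0$ be its decrease when $u$ and $v$ are balanced.

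Suppose $y_u\ge2$ and $k=y_u-y_v\ge2$. If $y_v\ge0$, then $\delta_{uv}=\lfloor k^2/2\rfloor$. Otherwise $k\ge3$ and $\delta_{uv}\ge\lfloor k^2/2\rfloor-2\lfloor k/2\rfloor$. Thus $y_u\ge2$ implies $\delta_{uv}\ge\frac13(y_u-y_v-1)_+^2$ for all $v$. The mean of the $y_v$ lies in $[-\frac12,\frac12]$, so Jensen's inequality gives $\sum_v\delta_{uv}\ge\frac n3(y_u-\frac32)^2\ge ny_u^2/48$. The case $y_u\le-2$ is symmetric. Hence
\begin{equation}\label{eq:complete}
\sum_{\{u,v\}}\delta_{uv}\ge n\Phi_t/96 .
\end{equation}

Let $Z_t$ be the maximum degree of $G_t$. Call a step $t\ge1$ \emph{regular} if
\[
(1-q)Z_{t-1}\le2np/s+6(1-q)\log n.
\]
This is determined by $\cE_t$. Given $\cE_t$, the edges of $G_t$ are independent, each has probability at least $\min\{p,1-q\}$, and all expected degrees are at most $np+(1-q)Z_{t-1}$. By fairness and Jensen's inequality, at a regular step every pair $e$ satisfies
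\[
\Pr[e\in M_t\mid\cE_t]\ge\frac{F\min\{p,1-q\}}{1+2np+2(1-q)Z_{t-1}}\ge\frac F{12r'n}.
\]
With \eqref{eq:complete}, this gives $\E[\Phi_{t+1}\mid\cE_t]\le(1-\kappa)\Phi_t$ at regular steps, where $\kappa=F/(1152r')$. So $\Phi_t(1-\kappa)^{-k_t}$ is a supermartingale, where $k_t$ counts the regular steps before $t$.

A \emph{round} consists of $\lceil s^{-1}\log n\rceil+1$ waiting steps and then $w=\lceil4\kappa^{-1}\log n\rceil$ further steps. Its length is $O(r'\log n/F)$, because $r'\ge1/s\ge1/2$. Condition on the past at the start of a round. If $s>1$, all of the last $w$ steps are regular, since $(1-q)n\le np\le2np/s$. If $s\le1$, then \eqref{eq:marginal} shows that the graph preceding any of these steps has expected degrees at most $np/s+1$. By Lemma~\ref{lem:tools}(i), each such step is regular with probability at least $1-n^{-4}$.

In both cases at least $w/2$ steps of the round are regular, except with probability at most $2n^{-4}$. A round therefore multiplies $\E\Phi$ by at most $(1-\kappa)^{w/2}+2n^{-4}\le1/n$. After $\lceil2L/\log n\rceil$ rounds, $\E\Phi\le n\Delta^2\exp(-2L)\le\varepsilon$.

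For the last statement, the first and third summands of $r'$ are clearly $O(r)$. The second equals $1/s\le2r$ if $s\le1$, and is at most $r$ if $s>1$.
\end{proof}

\section{Implications of Theorems~\ref{thm:main} and~\ref{thm:lower}}
The three algorithms below are specified in \cite[Section~5]{SK22}. Each looks only at the current graph, so each is memoryless. We take $\varepsilon=1/n$ and $D=n-1$.

\subsection{Simple load-balancing}
A uniformly random vertex is matched to a uniformly random neighbor, if it has one. This is $1/n$-fair, so $R=n+1/(np)+q/p$. By \eqref{eq:B}, $B\le\sqrt{nL/p}\le(n+1/p)L$. Theorem~\ref{thm:main} now gives Theorem~\ref{thm:simple}.

\subsection{The LR and distributed synchronous algorithms}
Both algorithms generate directed proposals along edges and then discard conflicting ones. The LR algorithm is $1/8$-fair~\cite{GM96}. It proposes each direction of an edge $e$ with probability $1/(8d_G(e))$, so \eqref{eq:cap} holds with $\beta=2$. The distributed synchronous algorithm is $1/4$-fair \cite[Lemma~5.2]{SK22}. It proposes each direction with probability $1/(2d_G(e))$, so \eqref{eq:cap} holds with $\beta=4$. In both cases $R=\Theta(1+1/(np))$, and Theorems~\ref{thm:main} and~\ref{thm:lower} give Theorem~\ref{thm:intro}.

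For any $F\le1/4$, we may run the distributed synchronous algorithm with probability $4F$ at each step and do nothing otherwise. This algorithm is memoryless and $F$-fair, and it satisfies \eqref{eq:cap} with $\beta=4$. Hence, for $\Delta=n^{\Theta(1)}$ and $\varepsilon=1/n$, the worst-case bound of Theorem~\ref{thm:main} is optimal up to a constant factor for all $p$, $q$, $D$ and $F\le1/4$.

\section{Concluding Remark}
We have determined the worst-case balancing time of the standard random matching algorithms at all birth and death probabilities, when the initial discrepancy is polynomial in $n$. The upper bound holds for every $\Delta$, but we do not claim that it is tight outside this range or for a stationary start. For algorithms that use the history, the best possible replacement for $r$ remains open.

\appendix
\section{Tools}
\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(i)] If $X$ is a sum of independent indicators, then $\Pr[X\ge x]\le\exp(2\E X-x)$.
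\item[(ii)] If $X$ is a sum of $k$ independent indicators, each with mean at least $\pi>0$, then $\E[1/(1+X)]\le1/((k+1)\pi)$.
\item[(iii)] An Erd\H{o}s--R\'enyi graph on $n$ vertices with edge probability at most $\log n/(2n)$ has an isolated vertex with probability $1-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is Markov's inequality with $\E\exp(X)\le\exp(2\E X)$. For (ii),
\[
\E\frac1{1+X}=\int_0^1\E[x^X]\,dx\le\int_0^1(1-\pi+\pi x)^k\,dx\le\frac1{(k+1)\pi}.
\]
Part (iii) is classical~\cite{ER60}.
\end{proof}

\end{document}
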